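\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Sharp analyticity in the drift for expected functionals of stopped diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
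Expected functionals of a diffusion, observed up to an exponentially integrable stopping time, are known to be Fr\'echet differentiable in the drift. We determine how far this regularity can be improved, for bounded changes of drift that act through the diffusion coefficient. Suppose that the stopping time has exponential tail rate $\Lambda\in(0,\infty)$ and that the functional is in $L^p$. Then the Taylor series converges within radius $\sqrt{2\Lambda}\,(1-p^{-1/2})$ if $1<p\leq4$, and within radius $\sqrt{\Lambda(1-2/p)}$ if $4\leq p\leq\infty$. Both radii are attained by a first passage time. Our main result is a converse for finite-dimensional affine families of drifts, and for functionals that have all moments of order less than $p$ on a convex set of drifts with positive rate. We characterise the possible pairs of a finite tail rate and an expected value, both regarded as functions of the drift. The only constraints are a semiconcavity inequality for the rate and holomorphy of the expected value on an explicit complex domain. Every such pair is realised exactly by some stopping time and functional of Brownian motion.
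\end{abstract}

\section{Introduction}

Exit probabilities, mean exit times and accumulated costs of a stochastic differential equation (SDE) are all expected values of functionals of a stopped path. Their dependence on the drift is the subject of sensitivity analysis \cite{Fournie}, and it underlies gradient methods for rare event simulation \cite{HS}. For deterministic time horizons, Fr\'echet differentiability with respect to bounded changes of drift was established in \cite{KLP}. Lie \cite{Lie21} treated random horizons, and studied derivatives of every order. His hypotheses are that the stopping time has an exponential moment for each drift in a convex set, and that the functional is square integrable.

This paper asks for the strongest regularity that follows from hypotheses of this type. We write $J(u)$ for the expected functional under the change of drift $u$, and $\Lambda(u)$ for the exponential decay rate of the tail of the stopping time. We call $J$ the \emph{response} and $\Lambda$ the \emph{rate}. Changes of drift are bounded, act through the diffusion coefficient, and are measured in the supremum norm.

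The first result concerns the Taylor series of $J$. If $0<\Lambda(u)<\infty$ and the functional is in $L^p$ under the drift $u$, then the series at $u$ converges within radius $r_p\sqrt{\Lambda(u)}$, where
\begin{equation}\label{eq:rp}
r_p:=\begin{cases}\sqrt2\,(1-p^{-1/2}),&1<p\leq4,\\ \sqrt{1-2/p},&4\leq p\leq\infty.\end{cases}
\end{equation}
The constant is optimal for every $p$, even for exit times of Brownian motion with drift from bounded intervals. For the square integrable functionals of \cite{Lie21} it is $\sqrt2-1$. The formula changes at $p=4$ because the nearest possible singularity leaves the real axis there.

The main result, Theorem~\ref{thm:main}, shows that holomorphy on an explicit domain is all that the hypotheses imply. We restrict $\Lambda$ and $J$ to a normalised affine family of drifts with parameter $a\in\R^n$, and obtain functions $\lambda$ and $F$. We assume that $\lambda$ is finite, and that the functional has all moments of order less than $p$ for each $a$ in a convex set $U\subset\{\lambda>0\}$. A pair $(\lambda,F)$ arises in this way if and only if $\frac12|a|^2-\lambda(a)$ is convex and $F$ is holomorphic on a subset of $\C^n$ determined by $\lambda$, $p$ and $U$. There is no growth condition on $F$, and one stopping time has exactly the prescribed rate at all $a$ simultaneously. This stopping time is constructed from $(\lambda,F)$, and we do not claim that it is a first exit time. If $p=\infty$ and $F$ is bounded on the real points of its domain, then the functional can be chosen bounded.

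The expression for $r_p$ with $p\leq4$ is the constant in Kazamaki's integrability criterion for real exponential martingales \cite[Theorem 1.5]{Kazamaki}; see also \cite[Theorem 3.4]{Lie16}. Taylor expansions of first passage distributions at a fixed time are studied in \cite{Liang}. The closest precedent that we know for the converse concerns the Bernoulli factory problem of Keane and O'Brien \cite{KO}. Nacu and Peres \cite{NP} showed that a real analytic function from a closed subinterval of $(0,1)$ into $(0,1)$ can be simulated from a coin of unknown bias, with an exponentially integrable number of tosses. They also showed that analyticity is necessary. Polynomial tails are treated in \cite{HNP}. The theorem of \cite{NP} concerns bounded outputs and does not identify the rates. In the Brownian setting, we identify the whole rate function and the corresponding complex domain, for any number of parameters, and we determine how the domain changes when the functional is unbounded. For one choice of the data, our domain is the one that occurs for reachable states of the heat equation \cite{DE,SW}.

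Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:taylor} contains the holomorphic extension and the Taylor series, together with a correction to the higher-order derivative formula of \cite{Lie21}. The characterisation is stated in Section~\ref{sec:char}, and the first exit examples are given in Section~\ref{sec:exit}. Section~\ref{sec:proofs} contains the construction that proves the converse.

\section{Setup}\label{sec:setup}

We write $|\cdot|$ for the Euclidean norm, and $z\cdot z'=\sum_kz_kz_k'$ for the bilinear product of real or complex vectors. The exponents $p\in(1,\infty]$ and $q\in[1,\infty)$ satisfy $1/p+1/q=1$. Constants denoted by $C$ may change from line to line.

Let $\mathbf W=C([0,\infty);\R^d)$. Let $(X,W)$ be the coordinate process on $\mathbf W\times\mathbf W$, with its right-continuous natural filtration $(\mathcal F_t)$, which we do not complete. Let $g$ and $f$ be predictable functions on $[0,\infty)\times\mathbf W$, with values in $\R^d$ and $\R^{d\times d}$.

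\begin{assumption}
There is a probability measure $\mu^0$ under which $W$ is a standard $(\mathcal F_t)$-Brownian motion and $\mathrm dX_t=g(t,X)\ud t+f(t,X)\ud W_t$.
\end{assumption}

We fix such a measure. Let $V$ be the Banach space of bounded predictable functions $u:[0,\infty)\times\mathbf W\to\R^d$, with norm $\|u\|=\sup|u|$. For $z$ in the complexification $V+\ii V$, put
\[
Z^z_t:=\exp\Big(\int_0^tz(s,X)\cdot\mathrm dW_s-\frac12\int_0^t(z\cdot z)(s,X)\ud s\Big).
\]
For $u\in V$, let $\mu^u$ be the probability measure with density $Z^u_t$ with respect to $\mu^0$ on each $\mathcal F_t$, and let $\E^u$ be its expectation. By Girsanov's theorem, $B^u:=W-\int_0^\cdot u\ud s$ is a Brownian motion under $\mu^u$, and
\[
\mathrm dX_t=(g+fu)(t,X)\ud t+f(t,X)\ud B^u_t.
\]
Thus the drift changes by $fu$, and no ellipticity is needed. If $f$ is invertible and $f^{-1}$ has operator norm at most $\alpha^{-1}$, then an additive change of drift $h\in V$ corresponds to $u=f^{-1}h$, with $\|u\|\leq\|h\|/\alpha$.

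Let $\tau$ be a stopping time with values in $[0,\infty]$. A \emph{functional} is a real $\mathcal F_\tau$-measurable random variable $\phi$ that vanishes on $\{\tau=\infty\}$. Neither $\tau$ nor $\phi$ depends on $u$. The response, where it exists, and the rate are
\[
J(u):=\E^u[\phi]=\E^0[\phi Z^u_\tau],\qquad
\Lambda(u):=-\limsup_{t\to\infty}\frac1t\log\mu^u(\tau>t)\in[0,\infty].
\]
See \cite[Chapter VIII, \S1]{RY} for the change of measure at a stopping time. The number $\Lambda(u)$ is the critical exponent for the exponential moments of $\tau$ under $\mu^u$. In particular, \cite[Assumption 3.2]{Lie21} says that $\Lambda>0$ on a convex set containing $0$. We put $L^{p-}(\mu^u):=\bigcap_{1\leq r<p}L^r(\mu^u)$, which contains $L^p(\mu^u)$.

The \emph{Brownian model} in dimension $n$ is the case $d=n$, $g=0$, $f=I$, $X_0=0$. We identify $a\in\R^n$ with a constant element of $V$, so that $X$ is a Brownian motion with drift $a$ under $\mu^a$.

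\section{Fr\'echet derivatives and Taylor series}\label{sec:taylor}

We begin with the dependence of the rate on the drift.

\begin{lemma}\label{lem:rate}
Let $u,v\in V$.
\begin{enumerate}
\item[(a)] For $0<\theta<1$,
\[
\Lambda(u+\theta v)\geq(1-\theta)\Lambda(u)+\theta\Lambda(u+v)-\tfrac12\theta(1-\theta)\|v\|^2 .
\]
\item[(b)] Either $\Lambda\equiv\infty$, or $\sqrt{2\Lambda}$ is finite and $1$-Lipschitz on $V$.
\item[(c)] If $0<\beta<\Lambda(u)$, then $u'\mapsto\E^{u'}[e^{\beta\tau}]$ is bounded near $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $Z_t^{u+\theta v}=(Z^u_t)^{1-\theta}(Z_t^{u+v})^\theta\exp(\frac12\theta(1-\theta)\int_0^t|v|^2\ud s)$. H\"older's inequality gives
\[
\mu^{u+\theta v}(\tau>t)\leq\mu^u(\tau>t)^{1-\theta}\,\mu^{u+v}(\tau>t)^\theta\,e^{\theta(1-\theta)\|v\|^2t/2},
\]
which implies (a). Replacing $v$ by $v/\theta$ and bounding the second probability by one, we get
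\begin{equation}\label{eq:tailshift}
\mu^{u+v}(\tau>t)\leq\big(\mu^u(\tau>t)\,e^{\|v\|^2t/(2\theta)}\big)^{1-\theta}.
\end{equation}
Hence $\Lambda(u)=\infty$ implies $\Lambda\equiv\infty$. Otherwise let $c=\sqrt{2\Lambda(u)}$. For $0<\|v\|<c$, the choice $\theta=\|v\|/c$ gives $2\Lambda(u+v)\geq(c-\|v\|)^2$, and (b) follows. For (c), choose $\beta'\in(\beta,\Lambda(u))$, so that $\mu^u(\tau>t)\leq Ce^{-\beta't}$. Then take first $\theta$ and then $\|v\|$ small in \eqref{eq:tailshift}.
\end{proof}

By (b), exponential integrability persists on the open ball of radius $\sqrt{2\Lambda(u)}$ about $u$. In our normalisation, \cite[Lemma 3.3]{Lie21} has the constant $2-\sqrt2$ in place of $\sqrt2$. Proposition~\ref{prop:passage} shows that $\sqrt2$ is optimal.

\begin{theorem}\label{thm:holo}
Let $u\in V$ and $\phi\in L^{p-}(\mu^u)$. Then $J(z):=\E^0[\phi Z^z_\tau]$ converges absolutely and is holomorphic on the open set
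\[
\mathcal T_p(u):=\Big\{u+v+\ii w\ :\ v,w\in V,\quad(q-1)\|v\|^2+\|w\|^2<\frac2q\Lambda(u+qv)\Big\}.
\]
\end{theorem}

\begin{proof}
Let $z=u+v+\ii w\in\mathcal T_p(u)$. By Lemma~\ref{lem:rate}(b), the set is open, and the defining inequality for $z$ remains true when $q$ is replaced by a slightly larger $s$. The conjugate exponent $r$ of $s$ is less than $p$. On $\{\tau<\infty\}$,
\[
Z^u_\tau\,\big|Z^z_\tau/Z^u_\tau\big|^s=Z_\tau^{u+sv}\exp\Big(\frac s2\int_0^\tau\big((s-1)|v|^2+|w|^2\big)\ud t\Big).
\]
H\"older's inequality under $\mu^u$ therefore gives
\[
\E^0|\phi Z^z_\tau|\leq\|\phi\|_{L^r(\mu^u)}\,\E^{u+sv}\Big[\exp\Big(\frac s2\big((s-1)\|v\|^2+\|w\|^2\big)\tau\Big)\Big]^{1/s}.
\]
By Lemma~\ref{lem:rate}(c), the right-hand side is bounded near $z$. Along a complex line, $\phi Z^z_\tau$ is pathwise entire. The mean value inequality turns the local $L^1$ bound into a local integrable majorant, so $J$ is holomorphic along complex lines. A locally bounded function with this property is holomorphic in the Fr\'echet sense \cite[\S8]{Mujica}.
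\end{proof}

If $\Lambda\equiv\infty$, as for a deterministic horizon, then $J$ is entire. For finite rates we obtain the following result. Define the Hermite polynomials by $e^{\zeta m-\zeta^2t/2}=\sum_k\mathrm{He}_k(m,t)\zeta^k/k!$.

\begin{theorem}\label{thm:taylor}
Let $0<\Lambda(u)<\infty$ and $\phi\in L^{p-}(\mu^u)$. For $v\in V$, put $M=\int_0^\cdot v\cdot\mathrm dB^u$. Then
\begin{equation}\label{eq:derivative}
D^kJ(u)(v,\ldots,v)=\E^u\big[\phi\,\mathrm{He}_k(M_\tau,\langle M\rangle_\tau)\big],\qquad k\geq0.
\end{equation}
With $r_p$ as in \eqref{eq:rp}, the Taylor series at $u$ converges absolutely to $J(u+v)$ whenever $\|v\|<r_p\sqrt{\Lambda(u)}$. The constant $r_p$ cannot be increased, even if $\phi\in L^p(\mu^u)$.
\end{theorem}

\begin{proof}
Let $c=\sqrt{2\Lambda(u)}$ and $x_0=c(1-p^{-1/2})\leq c/q$. On $[0,x_0]$, the function $x^2+(c-x)^2-c^2/p$ is smallest at $\min\{c/2,x_0\}$. Its minimum is $r_p^2\Lambda(u)$, which is at most its value $x_0^2$ at $x_0$. Hence, for $x,y\geq0$,
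\begin{equation}\label{eq:disc}
x^2+y^2<r_p^2\Lambda(u)\quad\Longrightarrow\quad qx<c\quad\text{and}\quad y^2<(c-x)^2-c^2/p.
\end{equation}
The last inequality is equivalent to $(q-1)x^2+y^2<(c-qx)^2/q$. By Lemma~\ref{lem:rate}(b), we conclude that $u+\zeta v\in\mathcal T_p(u)$ for all $\zeta\in\C$ with $|\zeta|\,\|v\|<r_p\sqrt{\Lambda(u)}$. This proves convergence. On this disc,
\[
J(u+\zeta v)=\E^u\big[\phi\exp(\zeta M_\tau-\tfrac12\zeta^2\langle M\rangle_\tau)\big],
\]
so Cauchy's formula and Fubini's theorem give \eqref{eq:derivative}. Optimality is proved in Proposition~\ref{prop:passage}.
\end{proof}

\begin{remark}
For $k=1$, \eqref{eq:derivative} is the formula of \cite[Lemma 3.6]{Lie21}. For $k\geq2$, \cite[Lemma 3.7]{Lie21} has $M_\tau^k$ in place of the Hermite polynomial. The additional terms are needed because $B^u$ depends on $u$. For example, take the Brownian model with $n=1$, $\tau=1$ and $\phi=\one\{X_1>0\}$. Then $a\mapsto J(a)$ is the normal distribution function, so $J''(0)=0$, whereas $\E^0[\phi X_1^2]=\frac12$. This example also contradicts the convexity assertion in \cite[Proposition 4.5]{Lie21}. We use neither statement.
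\end{remark}

Exponential integrability cannot be weakened if the responses of all bounded functionals are to be analytic.

\begin{proposition}
Let $\mu^u(\tau<\infty)=1$, and let $v\in\R^d$ be a constant unit vector. If $s\mapsto J(u+sv)$ is real analytic near $0$ for every bounded functional, then $\Lambda(u)>0$.
\end{proposition}

\begin{proof}
Consider the Banach space of bounded complex functionals with the supremum norm. Let $\mathcal B_k$ consist of those for which $J(u+sv)$, $|s|<1/k$, extends to a holomorphic function bounded by $k$ on the disc of radius $1/k$. These sets cover the space. They are convex and symmetric, and they are closed by Montel's theorem. By Baire's theorem, some $\mathcal B_k$ contains a closed ball of radius $\delta>0$ about $0$. Put $y=1/(2k)$ and
\[
\phi=\delta\,\one\{\tau\leq t\}\exp(-\ii y\,v\cdot B^u_\tau).
\]
Its response is the entire function $s\mapsto\E^u[\phi\exp(sv\cdot B^u_\tau-s^2\tau/2)]$. Evaluation at $s=\ii y$ gives $\delta\,\E^u[e^{y^2\tau/2};\tau\leq t]\leq k$. Now let $t\to\infty$.
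\end{proof}

\section{Characterisation of rates and responses}\label{sec:char}

A \emph{normalised affine family} is a family $u^a=u^0+\sum_{k=1}^na_kv_k$ in $V$ such that $\|\sum_ka_kv_k\|\leq|a|$ for all $a\in\R^n$. Any finite-dimensional affine family takes this form after its parameter is rescaled.

Let $\lambda:\R^n\to[0,\infty)$, and let $U$ be a nonempty convex subset of $\{\lambda>0\}$, possibly a single point. Define
\begin{equation}\label{eq:kappa}
\kappa(x):=\sup\Big\{\frac{\lambda(b)}q-\frac{|a-b|^2}{2pq}\ :\ a\in U,\ b\in\R^n,\ \frac ap+\frac bq=x\Big\},
\end{equation}
and put
\[
A:=\{x\in\R^n:\kappa(x)>0\},\qquad\Omega:=\{x+\ii y\in\C^n:|y|^2<2\kappa(x)\}.
\]
Taking $a=b$ shows that $U\subset A$. If $p=\infty$, then $\kappa=\lambda$.

\begin{theorem}\label{thm:main}
Let $1<p\leq\infty$, let $\lambda$ and $U$ be as above, and let $F:A\to\R$. The following are equivalent.
\begin{enumerate}
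\item[(a)] There are an SDE as in Section~\ref{sec:setup}, a normalised affine family $(u^a)$, a stopping time $\tau$ and a functional $\phi$ such that
\[
\Lambda(u^a)=\lambda(a)\ \ (a\in\R^n),\qquad\phi\in L^{p-}(\mu^{u^a})\ \ (a\in U),\qquad J(u^a)=F(a)\ \ (a\in A).
\]
\item[(b)] The function $a\mapsto\frac12|a|^2-\lambda(a)$ is convex, and $F$ extends holomorphically to $\Omega$.
\item[(c)] Statement (a) holds for the Brownian model in dimension $n$, with $u^a=a$ and with $\tau$ taking values in $\mathbb N\cup\{\infty\}$.
\end{enumerate}
If these statements hold with $p=\infty$ and $\sup_A|F|<1$, then one can have $|\phi|\leq1$ in (c).
\end{theorem}

Clearly (c) implies (a). Suppose that (a) holds. Convexity follows from Lemma~\ref{lem:rate}(a). In \eqref{eq:kappa} we have $b=a+q(x-a)$ and $|a-b|^2/(pq)=(q-1)|x-a|^2$. Hence the complexified family $z\mapsto u^z$ maps $\Omega$ into $\bigcup_{a\in U}\mathcal T_p(u^a)$. The extension in Theorem~\ref{thm:holo} is given by the same formula on each of these sets, so (b) follows. The implication from (b) to (c) and the last assertion are proved in Section~\ref{sec:proofs}.

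\begin{example}
If $\lambda$ is a positive constant and $U=\R^n$, then $\kappa=\lambda/q$. The possible responses are exactly the real functions that extend holomorphically to the tube $|y|^2<2\lambda/q$.

If $U=\{0\}$ and $\lambda(a)=\frac12\max\{c-|a|,0\}^2$ with $c>0$, then
\[
\Omega=\Big\{x+\ii y:\ |x|+\sqrt{|y|^2+c^2/p}<c\Big\}.
\]
The largest ball about $0$ in this set has radius $r_p\sqrt{\lambda(0)}$. For $p=\infty$ the set is $\{|x|+|y|<c\}$, which is the domain associated in \cite{DE,SW} with the heat equation on a ball.
\end{example}

\begin{remark}
Theorem~\ref{thm:main} describes what follows from knowledge of the rate and of the integrability of $\phi$. For one fixed stopping time, the class of responses may be smaller. The equivalence is for $L^{p-}$. For functionals in $L^p$ with $p<\infty$, condition (b) is necessary, and condition (b) for any larger exponent is sufficient on the corresponding set $A$, which contains $U$.
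\end{remark}

When the rate is not prescribed, only real analyticity remains. Moreover, the set of drifts with an exponentially integrable stopping time can have any topology that an open set can have.

\begin{corollary}
Let $A\subset\R^n$ be nonempty and open, and let $F:A\to\R$ be bounded and real analytic. In the Brownian model there are a stopping time and a bounded functional such that $\{a\in\R^n:\Lambda(a)>0\}=A$ and $J=F$ on $A$.
\end{corollary}

\begin{proof}
Extend $F$ holomorphically to an open set $O\neq\C^n$ with $O\cap\R^n=A$, and put $\lambda(a)=\frac12\operatorname{dist}(a,\C^n\setminus O)^2$. Then $\frac12|a|^2-\lambda(a)$ is a supremum of affine functions, and $\{\lambda>0\}=A$. For $p=\infty$ we have $\Omega\subset O$. Apply Theorem~\ref{thm:main} to a small multiple of $F$, with $U$ a point of $A$.
\end{proof}

\section{Application to first exit problems}\label{sec:exit}

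The constants in Section~\ref{sec:taylor} are already forced by exit problems with a terminal cost that depends only on time. Let $d=1$, $f=1$, $X_0=0$, and let $g=c>0$ be constant. For constant $a$, the process $X$ has drift $c+a$ under $\mu^a$. Define
\[
z_*:=\begin{cases}-c(1-p^{-1/2}),&p\leq4,\\-\frac c2+\ii c\sqrt{\frac14-\frac1p},&p\geq4,\end{cases}
\qquad\gamma:=\tfrac12(c+z_*)^2,\qquad\phi:=\re e^{\gamma\tau}\ \text{ on }\{\tau<\infty\}.
\]
Then $|z_*|=r_pc/\sqrt2$, $\re(c+z_*)>0$ and $\re\gamma=c^2/(2p)$. For $p=\infty$, the functional is $\cos(c^2\tau/4)$.

\begin{proposition}\label{prop:passage}
Let $\tau$ be the first passage time of $X$ to $1$. Then $\Lambda(a)=\frac12\max\{c+a,0\}^2$ and $\phi\in L^p(\mu^0)$. The Taylor series of $a\mapsto J(a)$ at $0$ has radius of convergence exactly $r_p\sqrt{\Lambda(0)}$.
\end{proposition}

\begin{proof}
Under $\mu^a$, the possibly defective density of $\tau$ is $(2\pi t^3)^{-1/2}\exp(-(1-(c+a)t)^2/(2t))$. This gives the rate. It also gives $\E^0[e^{c^2\tau/2}]<\infty$, so $\phi\in L^p(\mu^0)$. Its Laplace transform yields, for $a$ near $0$,
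\[
J(a)=\tfrac12e^{c+a}\Big(e^{-\sqrt{(c+a)^2-2\gamma}}+e^{-\sqrt{(c+a)^2-2\bar\gamma}}\Big).
\]
By \eqref{eq:disc}, both radicands have positive real part for complex $a$ with $|a|<|z_*|$. As $a\to z_*$ within this disc, the derivative of the first term is unbounded, because its radicand has a simple zero at $z_*$. If $\gamma$ is real, the two terms coincide. Otherwise the second term is holomorphic near $z_*$. In both cases $J'$ is unbounded near $z_*$.
\end{proof}

\begin{proposition}
Let $r>r_p$, and let $\tau$ be the first exit time of $X$ from $(-L,L)$. Then $\phi\in L^p(\mu^0)$. If $L$ is large enough, the Taylor series of $a\mapsto J(a)$ at $0$ has radius of convergence less than $r\sqrt{\Lambda(0)}$.
\end{proposition}

\begin{proof}
For Brownian motion without drift, the exit position is independent of $\tau$, and $e^{-s\tau}$ has mean $1/\cosh(L\sqrt{2s})$. A change of measure gives $\Lambda(0)=c^2/2+\pi^2/(8L^2)$, so $\phi\in L^p(\mu^0)$. It also gives
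\[
\E^a[e^{\gamma\tau}]=\frac{\cosh(L(c+a))}{\cosh\big(L\sqrt{(c+a)^2-2\gamma}\big)}
\]
for $a$ near $0$. The right-hand side is meromorphic on $\C$. Its denominator vanishes at $z_L=-c+\sqrt{2\gamma-\pi^2/(4L^2)}$, and $z_L\to z_*$ as $L\to\infty$. For large $L$ we have $\re(c+z_L)>0$, so the numerator does not vanish there. The corresponding function with $\bar\gamma$ in place of $\gamma$ is either the same function or holomorphic at $z_L$. Hence $J$ has a pole at $z_L$, and $|z_L|/\sqrt{\Lambda(0)}\to r_p$.
\end{proof}

\section{Proofs}\label{sec:proofs}

In this section we assume statement (b) of Theorem~\ref{thm:main} and work in the Brownian model. We first expand $F$ in a series whose $j$-th term can be estimated from the path up to time $j$. We then construct a stopping time with rate $\lambda$, and use it to truncate the series without bias.

For $x=a/p+b/q$ and all $y\in\R^n$,
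\begin{equation}\label{eq:identity}
\frac{|y-x|^2}2+\frac{|a-b|^2}{2pq}=\frac{|y-a|^2}{2p}+\frac{|y-b|^2}{2q}.
\end{equation}
With $y=0$, this identity and the convexity in (b) give $\kappa\leq\lambda$. They also show that
\[
\psi(x):=\tfrac12|x|^2-\kappa(x)=\inf\Big\{\frac{|a|^2}{2p}+\frac1q\Big(\frac{|b|^2}2-\lambda(b)\Big):\ a\in U,\ \frac ap+\frac bq=x\Big\}
\]
is finite and convex, since $U$ is convex. In particular, $\kappa$ is continuous, and $A$ and $\Omega$ are open.

\subsection{Expansion of the response}

We use the following theorem \cite[Theorem 4.4.2]{Hormander}.

\begin{theorem}[H\"ormander]\label{thm:hormander}
Let $D\subset\C^m$ be open and pseudoconvex, and let $\varphi$ be plurisubharmonic on $D$. Let $\omega$ be a $\bar\partial$-closed $(0,1)$-form with $\int_D|\omega|^2e^{-\varphi}<\infty$. Then there is a function $\nu\in L^2_{\mathrm{loc}}(D)$ with $\bar\partial\nu=\omega$ and $\int_D|\nu|^2e^{-\varphi}(1+|\cdot|^2)^{-2}<\infty$.
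\end{theorem}

The idea of the next lemma is to regard $\Omega$ as the graph of $e^{-z\cdot z/2}$ inside a larger domain. We extend $F$ off this graph by the standard cutoff argument, and expand the extension in powers of the new variable.

\begin{lemma}\label{lem:expansion}
There are entire functions $H_k$, $k\geq2$, with $F=\sum_kH_k$ on $\Omega$ and with the following property. For every compact $K\subset\R^n$ and every $\eps>0$, there is $C$ such that
\[
|H_k(x+\ii y)|+|\nabla H_k(x+\ii y)|\leq C\exp\Big(k(\eps-\kappa(x))+\frac{k-1}2|y|^2\Big)
\]
for all $k\geq2$, $x\in K$ and $y\in\R^n$.
\end{lemma}

\begin{proof}
Write $z=x+\ii y$, and define
\[
D:=\{(z,\zeta)\in\C^n\times\C:|\zeta|e^{\psi(x)}<1\},\qquad\Psi:=|x|^2+\big(1-|\zeta|e^{\psi(x)}\big)^{-1}.
\]
Since $\log|\zeta|+\psi(x)$ is plurisubharmonic, $\Psi$ is continuous and plurisubharmonic on $D$. The function $\Psi+|y|^2$ exhausts $D$, so $D$ is pseudoconvex. The zero set in $D$ of $h(z,\zeta):=\zeta e^{z\cdot z/2}-1$ is
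\[
\Sigma=\{(z,e^{-z\cdot z/2}):z\in\Omega\},
\]
because $|e^{-z\cdot z/2}|e^{\psi(x)}=e^{|y|^2/2-\kappa(x)}$.

Choose $\chi\in C^\infty(D)$ that equals one near $\Sigma$ and whose support, relative to $D$, lies in the open set $\{z\in\Omega\}$. Then $\omega:=\bar\partial(\chi F)/h$ is a smooth $\bar\partial$-closed form on $D$ that vanishes near $\Sigma$. On $\supp\chi$ we have $|y|^2<2\kappa(x)$, so $\supp\chi\cap\{\Psi\leq t\}$ is compact for each $t$. Hence $\int_D|\omega|^2e^{-\Theta(\Psi)}<\infty$ for a convex increasing function $\Theta$ that grows fast enough. Apply Theorem~\ref{thm:hormander} with $\varphi=\Theta(\Psi)$, and put $G:=\chi F-h\nu$. Then $G$ is holomorphic on $D$. Since $\nu$ is holomorphic near $\Sigma$, we have $G=F$ on $\Sigma$.

Let $(x,\zeta)$ range over a compact subset of $\{|\zeta|e^{\psi(x)}<1\}$. For large $|y|$, a ball of fixed radius about $(x+\ii y,\zeta)$ lies in $D\setminus\supp\chi$. On these balls $\nu$ is holomorphic, and $\Psi$ and $h$ are uniformly bounded. The mean value inequality and the weighted $L^2$ bound give $|G|\leq C(1+|y|^2)$. For bounded $y$ the same holds by continuity. Cauchy's inequalities, applied on a slightly larger compact set, give this bound for $\nabla_zG$ too.

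Expand $G(z,\zeta)=\sum_{j\geq0}G_j(z)\zeta^j$ on $D$. The $G_j$ are entire, because $\C^n\times\{0\}\subset D$. Integration over the circle $|\zeta|=e^{-\psi(x)-\eps/2}$ gives
\[
|G_j(z)|+|\nabla G_j(z)|\leq C(1+|y|^2)e^{j(\psi(x)+\eps/2)},\qquad x\in K.
\]
Set $H_{j+2}(z):=G_j(z)e^{-jz\cdot z/2}$. These functions sum to $F$ on $\Omega$, and for $x\in K$,
\[
|H_{j+2}(z)|+|\nabla H_{j+2}(z)|\leq C(1+j)(1+|y|)^3\exp\big(j(\eps/2-\kappa(x))+j|y|^2/2\big).
\]
This implies the stated bound.
\end{proof}

Let $N$ be a standard Gaussian vector in $\R^n$. For $j\geq2$, put
\[
\Delta_j:=N/\sqrt{j(j-1)},\qquad Q_j\varphi(y):=\E[\varphi(y+\Delta_j)].
\]
For $z\in\C^n$, let $K_j^z(y):=j^{n/2}\exp(\frac j2(z-y)\cdot(z-y))$. A Gaussian integration gives
\begin{equation}\label{eq:kernel}
Q_jK^z_{j-1}=K^z_j.
\end{equation}
We now turn the $H_k$ into estimators by adding imaginary Gaussian noise to the argument. This is a known device for unbiased estimation of an entire function of a normal mean \cite{Stefanski}. Write $\kappa^-=\max\{-\kappa,0\}$.

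\begin{lemma}\label{lem:estimators}
There are real functions $F_j\in C^1(\R^n)$, $j\geq1$, with the following properties.
\begin{enumerate}
\item[(i)] On compact subsets of $A$, $F_j\to F$ uniformly and the $\nabla F_j$ are uniformly bounded.
\item[(ii)] For compact $K\subset\R^n$ and $\eps>0$, there is $C$ such that for $x\in K$, $y\in\R^n$ and $j\geq2$,
\begin{align*}
|F_j(y)|&\leq C\exp\big(j[\eps+\kappa^-(x)+\tfrac12|y-x|^2]\big),\\
|F_j(y)-Q_jF_{j-1}(y)|&\leq C\exp\big(j[\eps-\kappa(x)+\tfrac12|y-x|^2]\big).
\end{align*}
\item[(iii)] For all $\delta,M>0$, we have $\E[|F_{j-1}(y+\Delta_j)|;|\Delta_j|>\delta]=O(e^{-Mj})$, locally uniformly in $y$.
\item[(iv)] If the closed ball of radius $\delta>0$ about $x$ lies in $A$, then $\E[|F_j(x+N/\sqrt j)|;|N|>\delta\sqrt j]\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $2\leq k\leq j$, define
\[
F_{j,k}(y):=(2\pi)^{-n/2}\int_{\R^n}H_k(x+\ii\eta)K_j^{x+\ii\eta}(y)\ud\eta.
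\]
By Lemma~\ref{lem:expansion}, the integrand is $O(e^{-(j-k+1)|\eta|^2/2})$, locally uniformly in $x$. Cauchy's theorem shows that the integral does not depend on $x\in\R^n$. Since $j/(j-k+1)\leq k$,
\begin{equation}\label{eq:Fjk}
|F_{j,k}(y)|\leq Ck^{n/2}\exp\big(k(\eps-\kappa(x))+\tfrac j2|y-x|^2\big),\qquad x\in K.
\end{equation}
By \eqref{eq:kernel} and Fubini's theorem, $Q_jF_{j-1,k}=F_{j,k}$ for $k<j$. Put $F_1:=0$ and $F_j:=\re\sum_{k=2}^jF_{j,k}$. Then $F_j-Q_jF_{j-1}=\re F_{j,j}$, and (ii) follows from \eqref{eq:Fjk} with $\eps/2$ in place of $\eps$.

The choice $x=y$ gives $F_{j,k}(y)=\E[H_k(y+\ii N/\sqrt j)]$. This tends to $H_k(y)$ as $j\to\infty$, since for $j\geq2k$ the integrand is dominated by a multiple of $e^{|N|^2/4}$. The same formula gives
\[
|F_{j,k}(y)|+|\nabla F_{j,k}(y)|\leq Ck^{n/2}e^{k(\eps-\kappa(y))},\qquad y\in K.
\]
For $K\subset A$ and $\eps<\min_K\kappa$, the right-hand side is summable in $k$. This gives the gradient bound and pointwise convergence on $A$, and hence (i).

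For bounded $y$, (ii) with $x=0$ gives $|F_{j-1}(y+\Delta)|\leq Ce^{Cj+j|\Delta|^2}$. The density of $\Delta_j$ is at most $j^ne^{-j(j-1)|\Delta|^2/2}$, so (iii) follows. For (iv), let $|y-x|\geq\delta$. Apply (ii) with $\eps=\delta^2/4$ at the point $x+\delta(y-x)/|y-x|$, which lies in $A$. We obtain
\[
|F_j(y)|e^{-j|y-x|^2/2}\leq Ce^{-j\delta|y-x|/4},
\]
and integration over $|y-x|\geq\delta$ completes the proof.
\end{proof}

\subsection{A stopping time with the prescribed rate}

Put $Y_j:=X_j/j$ and $w_j:=j^{-1/3}$. Under $\mu^a$, the vector $Y_j$ has the law of $a+N/\sqrt j$. The family $(Y_i-Y_j)_{i\leq j}$ is centred Gaussian, is independent of $Y_j$, and has a law that does not depend on $a$. Its $i$-th member has covariance $(1/i-1/j)I$.

Let $\Upsilon$ be the normal distribution function evaluated at the first coordinate of $2X_{1/2}-X_1$. Under every $\mu^a$, this $\mathcal F_1$-measurable variable is uniform on $(0,1)$ and independent of $(Y_j)_{j\geq1}$. Thus no external randomisation will be needed.

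Fix $\eps_0\in(0,\frac12)$ and integers $2\leq T_1<T_2<\cdots$ such that
\begin{equation}\label{eq:T1}
\sum_{j\geq T_1}\mathbb P(|N|>w_j\sqrt j)\leq\eps_0.
\end{equation}
Further lower bounds on the $T_k$ will be imposed later. Let $k(j):=\#\{k:T_k\leq j\}$, and define
\[
\ell_k(y):=\max\Big\{0,\ \max_{|b|\leq k}\big(\lambda(b)-\tfrac12|y-b|^2\big)\Big\}.
\]
These functions are continuous, have compact support, and increase with $k$. For $j\geq T_1$, set
\[
\pi_j:=\min_{T_1\leq i\leq j}\exp\Big(-i\min_{|y-Y_i|\leq w_i}\ell_{k(i)}(y)\Big),\qquad\sigma:=\inf\{j\geq T_1:\Upsilon>\pi_j\}.
\]
Then $\sigma$ is a stopping time, and $\pi_j$ is the conditional probability of $\{\sigma>j\}$ given $(Y_i)_{i\geq1}$. For every $y\in\R^n$,
\begin{equation}\label{eq:tube}
|Y_i-y|\leq w_i\ \text{ for all }T_1\leq i\leq j\quad\Longrightarrow\quad\pi_j\geq e^{-j\ell_{k(j)}(y)}.
\end{equation}

We shall use the following estimate twice. Let $s>0$, and let $\eta_j$ be random variables with values in $[0,1]$. Suppose that, for large $j$,
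\[
\eta_j\leq C\exp\big(-j[s-\tfrac12(|Y_j-a|+w_j)^2]\big)\quad\text{on }\{|Y_j-a|\leq\sqrt{2s}\}.
\]
Integrate this bound against the density of $Y_j$ over the ball, and use the Gaussian tail bound outside it. Since $w_j\to0$, we get
\begin{equation}\label{eq:laplace}
\E^a[\eta_j]\leq e^{-js+o(j)}.
\end{equation}

\begin{lemma}\label{lem:sigma}
For every choice of $(T_k)$ as above and every $a\in\R^n$, we have $\mu^a(\sigma>j)=e^{-j\lambda(a)+o(j)}$.
\end{lemma}

\begin{proof}
The upper bound is trivial if $\lambda(a)=0$. Otherwise take $b=a$ in the definition of $\ell_{k(j)}$, which is allowed for large $j$, and apply \eqref{eq:laplace} with $\eta_j=\pi_j$ and $s=\lambda(a)$.

For the lower bound, let $y$ be a subgradient of $\frac12|\cdot|^2-\lambda$ at $a$. Then $b\mapsto\lambda(b)-\frac12|y-b|^2$ is largest at $b=a$, and its maximum is at least $\lambda(y)\geq0$. Therefore $\ell_k(y)\leq\lambda(a)-\frac12|y-a|^2$ for every $k$. Let $E_j$ be the event on the left of \eqref{eq:tube}. By \eqref{eq:T1}, $\mu^y(E_j)\geq\frac12$. On $E_j$,
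\[
\frac{Z^a_j}{Z^y_j}=\exp\big(j(a-y)\cdot(Y_j-y)-\tfrac j2|a-y|^2\big)\geq\exp\big(-jw_j|a-y|-\tfrac j2|a-y|^2\big).
\]
Thus $\mu^a(\sigma>j)\geq\E^a[\pi_j;E_j]\geq\frac12\exp(-j\lambda(a)-jw_j|a-y|)$.
\end{proof}

\subsection{Construction of the functional}

Let $\chi_0=0$. Let $\chi_k:\R^n\to[0,1]$, $k\geq1$, be measurable functions with compact support, such that each compact subset of $A$ lies in $\{\chi_k=1\}$ for all large $k$. They will be specified below. For $j\geq T_1$, define
\begin{gather*}
m_j:=\chi_{k(j)}F_j-Q_j(\chi_{k(j-1)}F_{j-1}),\qquad\Gamma_j:=\{|Y_i-Y_j|\leq w_i\text{ for }T_1\leq i\leq j\},\\
\xi_j:=m_j(Y_j)\,\one_{\Gamma_j}/\mu^0(\Gamma_j).
\end{gather*}
Each $m_j$ is bounded. The event $\Gamma_j$ is independent of $Y_j$, and its probability does not depend on the drift. By \eqref{eq:T1}, this probability is at least $1-\eps_0$. Thus $\E^x[\xi_j]=\E^x[m_j(Y_j)]$ for every $x$. Since $Y_{j-1}-Y_j$ has the law of $\Delta_j$, these expectations telescope. By Lemma~\ref{lem:estimators}(i) and (iv),
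\begin{equation}\label{eq:unbiased}
\sum_{i=T_1}^j\E^x[\xi_i]=\E^x[(\chi_{k(j)}F_j)(Y_j)]\longrightarrow F(x),\qquad x\in A.
\end{equation}
The factor $\one_{\Gamma_j}$ has a specific purpose. The term $\xi_j$ is nonzero only if the earlier estimates of the drift were close to $Y_j$, and so the stopping rule can anticipate its size.

\begin{proof}[Proof that (b) implies (c) in Theorem~\ref{thm:main}]
Choose radii $\varrho_k\uparrow\infty$ such that $\ell_k(y)=0$ for $|y|\geq\varrho_k$. For $k\geq1$, let $\chi_k$ be the indicator of $\{|y|\leq\varrho_{k+1}+1\}$. Fix $k\geq2$ and $k'\in\{k-1,k\}$. We claim that, for all sufficiently large $j$,
\begin{equation}\label{eq:increment}
|\chi_kF_j-Q_j(\chi_{k'}F_{j-1})|(y)\leq\exp\Big(j\Big[\frac1k+\frac{|y-a|^2}{2p}-\frac{\ell_k(y)}q\Big]\Big)
\end{equation}
simultaneously for all $y\in\R^n$ and all $a\in U$ with $|a|\leq k$.

To prove this, use Lemma~\ref{lem:estimators}(ii) with $\eps=1/(2k)$ and $x=a/p+b/q$, where $b$ will stay in a bounded set depending only on $k$. By \eqref{eq:kappa}, \eqref{eq:identity} and $\lambda\geq0$,
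\begin{align}
-\kappa(x)+\tfrac12|y-x|^2&\leq\frac{|y-a|^2}{2p}-\frac1q\Big(\lambda(b)-\frac{|y-b|^2}2\Big),\label{eq:inside}\\
\kappa^-(x)+\tfrac12|y-x|^2&\leq\frac{|y-a|^2}{2p}+\frac{|y-b|^2}{2q}.\label{eq:outside}
\end{align}
Suppose first that $|y|\leq\varrho_k$. Both cutoffs equal one within distance one of $y$. By Lemma~\ref{lem:estimators}(iii), the left-hand side of \eqref{eq:increment} is $|F_j-Q_jF_{j-1}|(y)+O(e^{-Mj})$ for every $M$. Choose $b$ with $\lambda(b)-\frac12|y-b|^2\geq\ell_k(y)$, namely a maximiser in the definition of $\ell_k(y)$ if $\ell_k(y)>0$, and $b=y$ otherwise. Since $\ell_k$ is bounded, \eqref{eq:inside} gives the claim.

Suppose next that $|y|>\varrho_k$, so that $\ell_k(y)=0$. At each point $y'\in\supp\chi_k$, apply \eqref{eq:outside} with $b=y'$. This gives
\[
|\chi_kF_j|(y')\leq C\exp\big(j[\eps+|y'-a|^2/(2p)]\big),\qquad y'\in\R^n.
\]
The same holds for $\chi_{k'}F_{j-1}$, with $j-1$ in place of $j$. By Jensen's inequality and \eqref{eq:kernel},
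\[
Q_j\big(e^{(j-1)|\cdot-a|^2/(2p)}\big)(y)\leq2^{n/2}e^{j|y-a|^2/(2p)}.
\]
The constants are absorbed by $e^{j/(2k)}$ for large $j$, which proves the claim.

Choose the $T_k$ so large that \eqref{eq:increment} holds for $j\geq T_k$ and both values of $k'$. Then \eqref{eq:increment} with $k=k(j)$ bounds $|m_j|$ for all $j\geq T_2$. Following the random truncation method of \cite{RG}, define
\[
\tau:=\sigma,\qquad\phi:=\sum_{j\geq T_1}\frac{\xi_j}{\pi_j}\one\{\sigma>j\}\quad\text{on }\{\sigma<\infty\}.
\]
This is a functional, and $\tau$ has rate $\lambda$ by Lemma~\ref{lem:sigma}. In particular, $\tau<\infty$ almost surely under $\mu^x$ for $x\in A$, because $\lambda\geq\kappa$.

If $|b|\leq k$, then $\ell_k(y)+\frac12|y-b|^2$ is at least $\lambda(b)$ and at least $\frac12|y-b|^2$. Hence, for $\theta>0$,
\begin{equation}\label{eq:integral}
\int_{\R^n}e^{-j\theta[\ell_k(y)+|y-b|^2/2]}\ud y\leq(2\pi/\theta)^{n/2}e^{-(j-1)\theta\lambda(b)}.
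\end{equation}
Let $a\in U$ and $1\leq r<p$, and write $k=k(j)$. For large $j$, \eqref{eq:tube} with $y=Y_j$ and \eqref{eq:increment} give
\begin{align*}
\E^a\Big|\frac{\xi_j}{\pi_j}\one\{\sigma>j\}\Big|^r=\E^a\big[|\xi_j|^r\pi_j^{1-r}\big]
&\leq2^r\,\E^a\big[|m_j(Y_j)|^re^{j(r-1)\ell_k(Y_j)}\big]\\
&\leq Cj^{n/2}e^{jr/k}\int_{\R^n}e^{-j(1-r/p)[\ell_k(y)+|y-a|^2/2]}\ud y.
\end{align*}
Since $\lambda(a)>0$ and $k(j)\to\infty$, this decays geometrically by \eqref{eq:integral}. Each of the finitely many remaining terms is bounded. Hence $\phi\in L^r(\mu^a)$.

Finally, let $x\in A$. Choose $a\in U$ and $b$ such that $x=a/p+b/q$ and
\[
s:=\frac{\lambda(b)}q-\frac{|a-b|^2}{2pq}>0.
\]
By \eqref{eq:increment}, \eqref{eq:identity} and \eqref{eq:integral} with $\theta=1/q$, for large $j$,
\[
\E^x|\xi_j|\leq Cj^{n/2}e^{j/k+j|a-b|^2/(2pq)}\int_{\R^n}e^{-(j/q)[\ell_k(y)+|y-b|^2/2]}\ud y\leq Cj^{n/2}e^{j/k-js}.
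\]
The series defining $\phi$ therefore converges absolutely in $L^1(\mu^x)$. By \eqref{eq:unbiased}, $\E^x[\phi]=\sum_j\E^x[\xi_j]=F(x)$.
\end{proof}

For a bounded functional we need a pathwise bound on $\sum_j|\xi_j|$. We obtain it from different cutoffs. The last step compares one uniform variable with running lower and upper bounds, as in \cite{LKPR}.

\begin{proof}[Proof of the last assertion of Theorem~\ref{thm:main}]
Here $\kappa=\lambda$. Put $F^*:=\sup_A|F|<1$, and choose $\eps_0$ so small that
\[
(F^*+\eps_0)(1+\eps_0)+\eps_0\leq1-\eps_0.
\]
Take the $\chi_k$ smooth, increasing in $k$, and with compact support in $A$. Put
\[
\beta_k:=\chi_k-\chi_{k-1}\geq0,\qquad\rho_{j,k}:=\chi_kF_j-Q_j(\chi_kF_{j-1}).
\]
For fixed $k$, we claim that $\sup|\rho_{j,k}|=O(j^{-2})$. Choose $\delta>0$ such that the closed $2\delta$-neighbourhood of $\supp\chi_k$ lies in $A$. At distance more than $\delta$ from $\supp\chi_k$, we have $|\rho_{j,k}|\leq C\,\mathbb P(|\Delta_j|>\delta)$. At the other points, write
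\[
\rho_{j,k}(y)=\chi_k(y)(F_j-Q_jF_{j-1})(y)+\E\big[(\chi_k(y)-\chi_k(y+\Delta_j))F_{j-1}(y+\Delta_j)\big].
\]
The first term is exponentially small by Lemma~\ref{lem:estimators}(ii) with $x=y$. So is the contribution of $|\Delta_j|>\delta$, by (iii). On $\{|\Delta_j|\leq\delta\}$, part (i) shows that the integrand is $-F_{j-1}(y)\nabla\chi_k(y)\cdot\Delta_j+O(|\Delta_j|^2)$. The linear term integrates to zero by symmetry, and the claim follows.

We can therefore choose the $T_k$ so that \eqref{eq:T1} holds and
\[
\sup_{j\geq T_k}\ \sup_{\supp\chi_k}|F_j|\leq F^*+\eps_0,\qquad\sum_{j\geq T_k}\sup|\rho_{j,k}|\leq2^{-k}\eps_0,\qquad w_{T_k}\sup|\nabla\beta_k|\leq2^{-k}\eps_0.
\]
We have $m_j=\rho_{j,k(j-1)}$, except at $j=T_k$, where there is the additional term $\beta_kF_j$. If $\Gamma_{T_l}$ occurs, then
\[
\sum_{k\leq l}\beta_k(Y_{T_k})\leq\sum_{k\leq l}\beta_k(Y_{T_l})+\eps_0\leq1+\eps_0.
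\]
It follows that $\sum_k\beta_k(Y_{T_k})\one_{\Gamma_{T_k}}\leq1+\eps_0$ on every path. By the choice of $\eps_0$, the partial sums $S_j:=\sum_{i=T_1}^j|\xi_i|$ satisfy $S_\infty\leq1$ on every path. Consequently
\[
\phi:=\sum_{j\geq T_1}\operatorname{sgn}(\xi_j)\,\one\{S_{j-1}<\Upsilon\leq S_j\}
\]
satisfies $|\phi|\leq1$. By \eqref{eq:unbiased}, $\E^x[\phi]=\E^x[\sum_j\xi_j]=F(x)$ for $x\in A$.

It remains to determine $\phi$ by a stopping time with rate $\lambda$. For $i>j\geq T_1$, we have $|Y_i-Y_j|\leq w_j$ on $\Gamma_i$. Therefore
\[
S_\infty-S_j\leq R_j:=2\sum_{i>j}\ \sup_{|y-Y_j|\leq w_j}|m_i(y)|,
\]
and $R_j\in[0,\infty]$ is $\mathcal F_j$-measurable. Define
\[
\sigma':=\inf\{j\geq T_1:\ \Upsilon\leq S_j\ \text{ or }\ \Upsilon>S_j+R_j\}.
\]
On $\{\sigma'=j\}$, all terms of $\phi$ with index greater than $j$ vanish. Moreover, $\mu^a(\sigma'>j)\leq\E^a[\min\{R_j,1\}]$.

Fix $a\in A$ and $0<s<\lambda(a)$. Choose $\delta>0$ such that $s':=\frac12(\sqrt{2s}+2\delta)^2<\lambda(a)$. By Lemmas~\ref{lem:sigma} and \ref{lem:rate}(b), $\sqrt{2\lambda}$ is $1$-Lipschitz. Hence the closed ball of radius $\sqrt{2s'}$ about $a$ lies in $A$, and the cutoffs eventually equal one on it. Lemma~\ref{lem:estimators}(ii) with $x=a$, together with (iii), gives for large $i$
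\[
|m_i(y)|\leq C\exp\big(-i[s'-\tfrac12|y-a|^2]\big),\qquad|y-a|\leq\sqrt{2s}+\delta.
\]
On this set the bracket is bounded below by a positive constant. Summing over $i>j$, we obtain for large $j$
\[
R_j\leq C\exp\big(-j[s'-\tfrac12(|Y_j-a|+w_j)^2]\big)\quad\text{on }\{|Y_j-a|\leq\sqrt{2s}\}.
\]
Now \eqref{eq:laplace} gives $\mu^a(\sigma'>j)\leq e^{-js+o(j)}$. Thus $\sigma'$ has rate at least $\lambda(a)$. This also holds for $a\notin A$, where $\lambda(a)=0$.

By Lemma~\ref{lem:sigma}, $\tau:=\max\{\sigma,\sigma'\}$ has rate exactly $\lambda(a)$ for every $a\in\R^n$. Redefine $\phi$ to be zero on $\{\tau=\infty\}$, which is a null set for every drift in $A$. Then $\phi$ is a functional with the required properties.
\end{proof}

\end{document}
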